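# Backward estimation of stochastic processes beyond the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study of limited duration sees the end of life only for subjects who die early. Nonparametric methods therefore estimate restricted versions of lifetime cost and of backward processes. This paper removes the restriction, with no loss in the rate of convergence, when failure and costs are driven by an unobserved time-homogeneous Markov process. The latent process may be a finite chain of unknown size, or a diffusion on a compact interval with unknown coefficients. From follow-up of any positive length, we estimate the backward mean function and the joint distribution of failure time, lifetime cost and cost in the last $u$ time units of life. The error is of order $n^{-1/2}$, uniformly over all failure times and all $u$. The proof rests on an extrapolation inequality for Markov semigroups that does not involve the number of states. With a prevalent cohort, the mean function needs no model for costs. With two latent dimensions, the rate $n^{-1/2}$ can be unattainable.

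## 1. Introduction

Many questions asked of medical follow-up studies concern whole lives. Examples are the lifetime cost of a disease, the cost of its final year and the ratio of the two. Most studies, however, close while many of their subjects are still alive.

Huang and Louis (1998) estimated the joint distribution of failure time and lifetime cost over the period of follow-up. Chan and Wang (2010) introduced backward processes, which count time from the failure event, and showed that prevalent cases enlarge the identifiable region. Two limits remain in their analysis. The failure time must lie within the observed range, and the look-back period must fit inside a subject's follow-up. Later models of terminal behavior include those of Chan and Wang (2017), Kong et al. (2018) and Dempsey and McCullagh (2018). In practice, estimation beyond follow-up relies on a parametric family or on external data; see Latimer (2013) and Jackson et al. (2017).

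A much wider description treats failure as the absorption of a latent Markov process [Aalen (1995), Aalen and Gjessing (2001), Lee and Whitmore (2006)]. Survival functions are then typically analytic, so an initial segment determines them. Analytic continuation, however, usually turns an error $\varepsilon$ into a fractional power of $\varepsilon$ [Demanet and Townsend (2019)]. Even for mixtures of exponentials known on $[0,L]$, the power at $t>L$ is $(2/\pi)\arcsin(L/t)$ [Brown and Grabovsky (2024)].

Bounds linear in $\varepsilon$ are known in two settings. For finite exponential sums, the constants grow exponentially with the number of terms [Nazarov (1994), Zhang (2026)]. For a fixed sequence of positive exponents with $\sum 1/\lambda_j<\infty$, there is a constant depending on that sequence [Clarkson and Erdős (1943), Schwartz (1959), Borwein and Erdélyi (1995)]. Fattorini and Russell (1971) used this summability condition to control one-dimensional heat equations. In our problem the exponents are unknown and may be complex, and their number is unbounded. The cost distribution, moreover, is not an exponential sum.

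In this paper we prove a linear bound that covers all of these features. Its constant depends on a single probability. When the stages of disease are ordered, this is the probability that a complete course of the disease takes at most a fixed fraction of the follow-up period. The bound gives an estimator of unrestricted lifetime and end-of-life quantities with error $O_p(n^{-1/2})$. To our knowledge, this rate beyond follow-up was not previously known for unknown latent diffusions, even for the survival function alone.

Section 2 describes the targets and the model. Section 3 gives the inequality, the estimator and confidence bands. Section 4 treats diffusions and prevalent cohorts, Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2. Backward processes and latent stages

Let $T$ be the time from onset to failure, and let $Y(t)$ be the cost accrued by time $t$, with $Y(t)=0$ for $t\le0$. Except in Section 4.2, $Y$ is a right-continuous step function whose jumps occur before $T$. Jumps may have either sign, and their total absolute size has finite mean. The backward process is $V(u)=Y(T)-Y(T-u)$, $u\ge0$.

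Let $\mathcal H$ consist of $\mathbb R^2$ and all intersections of two closed half-planes. Our targets are

$$
F(t,u,B)=P\{T\le t,\ (Y(T),V(u))\in B\},\qquad m(t,u)=E\{V(u)I(T\le t)\},\tag{2.1}
$$

for $t,u\ge0$ and $B\in\mathcal H$. The function $F$ contains the survival function $S$ and the joint distribution function of $(T,Y(T),V(u))$. It also contains $P\{V(u)\le xY(T)\}$, which describes the end-of-life share of lifetime cost. Together, $F$ and $m$ give the backward mean $E\{V(u)\mid T\ge\tau_0\}$, the estimand of interest in Chan and Wang (2010).

For two laws $P,P'$ of $(T,Y)$ and $0<\tau\le\infty$, put

$$
d_\tau(P,P')=\sup_{t\le\tau,\ u\ge0,\ B\in\mathcal H}\max\{|F(t,u,B)-F'(t,u,B)|,\ |m(t,u)-m'(t,u)|\}.
$$

If follow-up lasts $L$ time units, then $d_L$ involves only the failures that the study can see, whereas $d_\infty$ involves the whole population.

A *stage model* has an unobserved Markov chain $U$ on transient stages $1,\dots,K$. The chain has initial distribution $\alpha$, invertible subintensity matrix $Q$ and failure rates $\kappa=-Q\mathbf 1$, and $T$ is its absorption time. In stage $i$, a cost of size in $dy$ accompanied by a move to stage $j$ occurs at rate $J_{ij}(dy)$. We allow $j=i$, and require $J_{ij}(\mathbb R)\le Q_{ij}$ for $j\ne i$ and $\int(1+|y|)J_{ij}(dy)<\infty$. This is a marked transient Markov arrival process [Latouche, Remiche and Taylor (2003)]. All of $K,\alpha,Q,J$ are unknown.

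Define the *course time* $\sigma$ of $Q$ by

$$
Ee^{-z\sigma}=\frac{\det(-Q)}{\det(zI-Q)}=\exp\Big\{-\int_0^\infty(1-e^{-zr})\operatorname{tr}(e^{rQ})\frac{dr}r\Big\},\qquad z\ge0.\tag{2.2}
$$

The second equality is Frullani's integral applied to each eigenvalue. The trace is nonnegative, so (2.2) defines an infinitely divisible law without drift. In particular, $P(\sigma\le\ell)>0$ for every $\ell>0$. This law is that of the total duration of a Markov loop ensemble [Le Jan (2011)].

The name refers to the following case. Suppose that $Q_{i,i+1}>0$, that $Q_{ij}=0$ for $j>i+1$, and that $\kappa_K>0$. The disease then advances one stage at a time, with arbitrary recoveries and early deaths. Cramer's rule gives

$$
(zI-Q)^{-1}_{1K}=\frac{\prod_iQ_{i,i+1}}{\det(zI-Q)} .
$$

Hence $\sigma$ has the law of the lifetime of a subject who starts in the first stage, given that death occurs in the last; compare Fill (2009). For any chain with real eigenvalues $-\lambda_j$, the course time is a sum of independent exponential variables with rates $\lambda_j$.

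## 3. Proposed estimation

### 3.1. Data structure

We observe $n$ independent incident cases, each until failure or time $L$. For $t\le L$, the functions (2.1) have sample versions $F_n,m_n$. We write $d_L(P_n,\cdot)$ for the distance computed from them.

Follow-up may also be shortened by an independent censoring time $C$, provided that $P\{\min(T,C)\ge L\}>0$. In that case, following Chan and Wang (2010), a failure observed at time $x$ receives weight $\hat S(x)/R(x)$. Here $\hat S$ is the product-limit estimate and $R$ is the fraction at risk.

### 3.2. Identifiability

The basic inequality is simplest to state for scalar functions.

**Theorem 3.1.** *Let $Q$ be an invertible subintensity matrix of any size, with course time $\sigma$. For every linear combination $f(t)$ of the entries of $e^{tQ}$ and every $h>0$,*

$$
\sup_{t\ge0}|f(t)|\le\frac{5}{P(\sigma\le h/6)^4}\ \sup_{0\le t\le h}|f(t)| .
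$$

No reversibility, separation of eigenvalues or bound on the rates is required. The same constant works for matrices whose entries are measures (Lemma A.1), and this is what allows cost distributions to be extrapolated.

Put $p(Q)=P(\sigma\le L/48)$. Let $\mathcal M(p)$ be the set of laws that are $d_\infty$-limits of stage models with $p(Q)\ge p$. The number of stages is unbounded within this class. For every $L>0$, each stage model lies in $\mathcal M(p)$ for some $p>0$. Theorem 4.1 shows that the same is true of diffusion models.

**Theorem 3.2.** *For all $P,P'\in\mathcal M(p)$,*

$$
d_\infty(P,P')\le121\,p^{-24}\,d_L(P,P'),\qquad \int_0^\infty|S-S'|\,dt\le2Lp^{-8}\,d_L(P,P').
$$

Thus the subjects who fail before time $L$ determine (2.1) for the entire population, and errors are transmitted linearly.

### 3.3. Proposed estimator

Let $\hat P$ be any stage model that comes within 1 of the infimum, over stage models $P'$ of all sizes, of

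$$
n^{1/2}d_L(P_n,P')+\frac1{p(Q')}.\tag{3.1}
$$

This requires neither a number of stages nor a value of $p$. Let $N$ be the number of costs incurred up to time $L$, and let $\bar Y$ be their total absolute size. Probabilities and expectations are outer ones where necessary.

**Theorem 3.3.** *Suppose that $P\in\mathcal M(p)$ for some $p>0$, that $EN<\infty$ and that $E\bar Y^2<\infty$. Then*

$$
d_\infty(\hat P,P)=O_p(n^{-1/2}).
$$

*More precisely, $Z_n=n^{1/2}d_L(P_n,P)$ is $O_p(1)$, and*

$$
n^{1/2}d_\infty(\hat P,P)\le242\,(Z_n+1+1/p)^{25}.\tag{3.2}
$$

*If there is no censoring before $L$, then for all $n$ and an absolute constant $c$,*

$$
EZ_n\le c\big[\{\log(2+EN)\}^{1/2}+(E\bar Y^2)^{1/2}\big].\tag{3.3}
$$

The distributions of lifetime cost, end-of-life cost and their ratio are therefore estimated at rate $n^{-1/2}$. So are mean lifetime cost and, uniformly in $u$, the function $E\{V(u)\mid T\ge\tau_0\}$ whenever $P(T\ge\tau_0)>0$. Here $\tau_0$ may exceed $L$, in which case no member of the target subpopulation is seen to fail.

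### 3.4. Construction of confidence bands

Suppose that there is no censoring before $L$. Each value of $F_n$ or $m_n$ is a sample mean $\bar\psi=n^{-1}\sum_i\psi_i$. As in Chan and Wang (2010), generate independent standard normal multipliers $G_i$. Let $b_n$ be the conditional $(1-\gamma)$-quantile of $\sup_\psi|n^{-1/2}\sum_iG_i(\psi_i-\bar\psi)|$. For a specified $p$, define

$$
\mathcal C_n=\{P'\in\mathcal M(p):\ n^{1/2}d_L(P_n,P')\le b_n\}.
$$

**Corollary 3.4.** *If the assumptions of Theorem 3.3 hold with this $p$, then $\mathcal C_n$ contains $P$ with asymptotic probability at least $1-\gamma$. Its $d_\infty$-diameter is at most $242\,p^{-24}b_nn^{-1/2}=O_p(n^{-1/2})$.*

The ranges of $F'$ and $m'$ over $\mathcal C_n$ are simultaneous bands for all $t$, $u$ and $B$. The constant in Theorem 3.2 bounds their width but is not used to construct them.

## 4. Extensions of estimation

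### 4.1. Latent diffusions

In a *diffusion model*, $U$ is a regular diffusion on a compact interval, with finite scale and finite speed measure. It is reflected at the lower end, is reflected or absorbed at the upper end, and starts from any distribution on the nonabsorbing points. Failure occurs at absorption or with hazard $\kappa(U(t))$, whichever comes first, and is assumed certain. Costs of size in $dy$ occur at rate $J(U(t),dy)$.

We assume only that $\kappa$ and $\int(1+y^2)J(\cdot,dy)$ are bounded and measurable. For example, the drift may be any bounded measurable function, and the volatility any measurable function bounded away from zero and infinity.

**Theorem 4.1.** *For every diffusion model and every $L>0$, there is a $p>0$ such that the law of $(T,Y)$ belongs to $\mathcal M(p)$. Consequently, the estimator (3.1) satisfies $d_\infty(\hat P,P)=O_p(n^{-1/2})$.*

### 4.2. Prevalent cohorts and unrestricted costs

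When prevalent cases cover the range $[0,\tau_1]$ of failure times, the model for costs can be dropped. Let $U$ and $T$ come from a stage model or a diffusion model. Let $Y$ be any right-continuous process of bounded variation that has no jump at $T$ and is constant afterward. Assume that its variation on $[0,\tau_1]$ is square integrable, and that $U$ is strong Markov in a filtration, satisfying the usual conditions, to which $Y$ is adapted. Costs may thus depend on time since onset and on the entire history. The requirement is that they add nothing to the prognosis once the latent stage is known.

For a finite chain, the Appendix shows that

$$
m(t,u)=\int_0^u\Gamma(t-v)e^{vQ}\kappa\,dv,\qquad t\le\tau_1,\tag{4.1}
$$

where $\Gamma$ is a bounded measurable row vector that vanishes on the negative axis.

Suppose that truncation and censoring are independent of $(T,Y)$. Delay the entry of each prevalent case by $L$, as in Section 3.1 of Chan and Wang (2010), and assume that the resulting probability of being at risk is bounded away from zero on $[0,\tau_1]$. This can hold when nobody is followed for longer than $2L$. Their weighted estimator $m_n(t,u)$ is then available for $t\le\tau_1$ and $u\le L$. Among functions $m'$ of the form (4.1), choose $\hat m$ within 1 of the infimum of

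$$
n^{1/2}\sup_{t\le\tau_1,\ u\le L}|m_n(t,u)-m'(t,u)|+1/p(Q').
$$

**Theorem 4.2.** *Under these assumptions,*

$$
\sup_{t\le\tau_1,\ u\ge0}|\hat m(t,u)-m(t,u)|=O_p(n^{-1/2}).
$$

Dividing $\hat m(\tau_1,u)-\hat m(\tau_0,u)$ by $\hat S(\tau_0)-\hat S(\tau_1)$ estimates $E\{V(u)\mid\tau_0\le T<\tau_1\}$ at the same rate. The look-back period may now be longer than any subject's follow-up.

## 5. Limits of extrapolation

Return to incident cases followed to time $L$. The first result shows that a power of $1/p$ is unavoidable, and that the course time must be compared with $L$.

**Proposition 5.1.** *Let $0<p<1/2$. Every estimator of $EY(T)$ has expected absolute error at least $c\min\{1,(np)^{-1/2}\}$ at some stage model in $\mathcal M(p)$ with at most one cost, of unit size. Here $c>0$ is absolute. If $L/48$ in the definition of $p(Q)$ is replaced by a number larger than $L$, no estimator is uniformly consistent over these models.*

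The second result concerns reversible processes with infinite course time. Suppose that the semigroup $P_s$ of the killed latent process is symmetric with respect to a probability measure $\pi$. Suppose also that there are bounded functions $\phi_j$ with

$$
P_s\phi_j=e^{-\lambda_js}\phi_j,\qquad\int\phi_j\,d\pi=1,\qquad0<\lambda_1<\lambda_2<\cdots\to\infty,\qquad\sum_j\frac1{\lambda_j}=\infty .
$$

**Proposition 5.2.** *Suppose that these dynamics are known, that there are no costs, and that the initial distribution $\alpha$ has a $\pi$-density between $1/2$ and $3/2$. For every $t>L$ and $M>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_\alpha P_\alpha\{n^{1/2}|\tilde S-S(t)|\ge M\}\ge1/4,
$$

*where the infimum is over all estimators.*

For an example, take two independent Brownian motions on $[0,1]$, reflected at 0, with irrational variance ratio $\eta$. Let failure occur when either reaches 1. The eigenfunctions are products of cosines with nonzero integrals. Their eigenvalues are proportional to $(i-\frac12)^2+\eta(j-\frac12)^2$. These are distinct, and their reciprocals have infinite sum. Theorem 4.1 therefore fails with two latent dimensions.

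## 6. Concluding remarks

We have shown that a latent disease process with finitely many stages, or with one bounded continuous coordinate, permits estimation of lifetime and terminal behavior at the parametric rate from follow-up of any length. The latent process itself need not be identifiable.

The conclusion depends on time homogeneity of the latent process after follow-up ends, which the data cannot check. The constants are not optimized, and very short follow-up makes $p$ small, so the required samples can be large. We have not given a limit distribution for $\hat P$ or an efficient algorithm for the nonconvex problem (3.1).

## Appendix: Proofs

### A.1. The extrapolation inequality

Let $\mathcal B$ be the commutative Banach algebra of finite signed measures on $\mathbb R^2$, with convolution as product and total variation norm $|\cdot|$. Real numbers are identified with multiples of the unit mass at the origin. Put $\|\nu\|=\sup_{B\in\mathcal H}|\nu(B)|$. Since $\mathcal H$ is translation invariant, $\|\nu'\nu\|\le|\nu'|\,\|\nu\|$.

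**Lemma A.1.** *Let $\mathbf A$ be a $K\times K$ matrix over $\mathcal B$ such that $e^{t\mathbf A}$ is bounded for $t\ge0$. Suppose that $|\operatorname{tr}e^{r\mathbf A}|\le\theta(r)$, where $\theta$ is bounded and integrable, and that for some $h>0$ and $0<q\le1$,*

$$
\int_0^\infty(1-e^{-zr})\theta(r)\frac{dr}r\le\frac{zh}6+\log\frac1q\qquad\text{for all }z>0.\tag{A.1}
$$

*Let $f(t)$ be a $\mathcal B$-linear combination of the entries of $e^{t\mathbf A}$, and let $\Phi(t)=\int_0^tf$. Then*

$$
\sup_{r\ge0}\sum_{k\ge0}\|f(r+kh)\|\le5q^{-4}\sup_{t\le h}\|f(t)\|,\tag{A.2}
$$

$$
\sup_{t\ge0}\|\Phi(t)\|\le11q^{-4}\sup_{t\le2h}\|\Phi(t)\|.\tag{A.3}
$$

The proof applies an invertible filter that uses only past values of $f$, and shows that the filtered function takes its largest values in $[0,h]$. The filter is a continuous analogue of sieving out large primes, which explains the appearance of Dickman's function. The passage through scales at a summable cost is in the spirit of Lebeau and Robbiano (1995).

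*Proof.* Assume $f\ne0$, and extend all functions by zero to $t<0$. Write

$$
\chi(r)=\operatorname{tr}e^{r\mathbf A},\qquad a(\delta)=\int_0^\delta\theta(r)\,dr,\qquad w(\delta)=\int_\delta^\infty\theta(r)\frac{dr}r,\qquad[g]_x=\sup_te^{xt}\|g(t)\|.
$$

For $0<\delta<\delta'\le\infty$, define the commuting operators

$$
\mathcal K_{\delta,\delta'}g(t)=\int_\delta^{\delta'}\chi(r)g(t-r)\frac{dr}r .
$$

Expanding the exponential gives

$$
[\exp(\pm\mathcal K_{\delta,\delta'})g]_x\le\exp\Big\{\int_\delta^{\delta'}e^{xr}\theta(r)\frac{dr}r\Big\}[g]_x.\tag{A.4}
$$

Put $g_\delta=\exp(-\mathcal K_{\delta,\infty})f$, which is bounded and continuous on $[0,\infty)$. Define

$$
s(\delta)=\delta\log\frac{[g_\delta]_{1/\delta}}{[g_\delta]_0},\qquad\text{so that}\qquad\|g_\delta(t)\|\le[g_\delta]_0\,e^{-\{t-s(\delta)\}/\delta}.\tag{A.5}
$$

*Step 1: $\limsup_{\delta\downarrow0}s(\delta)\le0$.* Constants in this step may depend on $\mathbf A$ and $f$. Hats denote Laplace transforms at large real $z$.

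We use the following facts about Dickman's function $\rho$ [Tenenbaum (2015), Chapter III.5]. It is continuous and nonincreasing on $[0,\infty)$, with $\rho(0)=1$ and $0<\rho(k)\le1/k!$ for integers $k\ge0$. The function $\rho_\delta(t)=\rho(t/\delta)$ satisfies

$$
z\hat\rho_\delta(z)=\exp\Big(-\int_\delta^\infty e^{-zr}\frac{dr}r\Big).
$$

Next,

$$
z^{-K}\det(zI-\mathbf A)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}\mathbf A^j}{jz^j}\Big)=\exp\Big(-\int_0^\infty e^{-zr}\{\chi(r)-K\}\frac{dr}r\Big).
$$

The first equality holds in $\mathcal B$ because it holds for the Fourier transforms. The second follows by termwise integration. Since $\hat g_\delta(z)=\hat f(z)\exp\{-\int_\delta^\infty e^{-zr}\chi(r)\,dr/r\}$, these identities give

$$
\hat g_\delta(z)=\{\hat f(z)\det(zI-\mathbf A)\}\ \hat\rho_\delta(z)^K\ \exp\Big(\int_0^\delta e^{-zr}\{\chi(r)-K\}\frac{dr}r\Big).
$$

By Cramer's rule, the first factor is a polynomial of degree at most $K-1$ with coefficients in $\mathcal B$. It does not depend on $\delta$.

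For $j\le K-1$, the product $z^j\hat\rho_\delta^K$ is the transform of a convolution of $j$ copies of the measure $d\rho_\delta$, including its unit atom at zero, with $K-j\ge1$ copies of the function $\rho_\delta$. The quantities

$$
\sup_te^{t/\delta}\rho_\delta(t),\qquad\int e^{t/\delta}\rho_\delta(t)\,dt,\qquad\int e^{t/\delta}|d\rho_\delta(t)|
$$

are bounded for $\delta\le1$. Because $|\chi(r)-K|=O(r)$, the last factor of $\hat g_\delta$ increases $[\cdot]_{1/\delta}$ by at most a factor $e^{O(\delta)}$. Uniqueness of Laplace transforms now gives $[g_\delta]_{1/\delta}=O(1)$.

On the other hand, (A.4) gives $[g_\delta]_0\ge e^{-w(\delta)}[f]_0$, and $w(\delta)=O(\log(1/\delta))$. Hence $s(\delta)\le O(\delta\log(1/\delta))$.

*Step 2: $s(\delta)\le(e+1)a(\delta)$ for every $\delta>0$.* Let $\delta<\delta'$ and $\iota=\int_\delta^{\delta'}\theta(r)\,dr/r$. We have $g_{\delta'}=\exp(\mathcal K_{\delta,\delta'})g_\delta$. By (A.4) and log-convexity of $x\mapsto[g]_x$,

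$$
[g_{\delta'}]_{1/\delta'}\le e^{e\iota}\,[g_\delta]_{1/\delta}^{\delta/\delta'}\,[g_\delta]_0^{1-\delta/\delta'},\qquad[g_{\delta'}]_0\ge e^{-\iota}[g_\delta]_0 .
$$

Therefore

$$
s(\delta')\le s(\delta)+(e+1)\delta'\iota\le s(\delta)+(e+1)\frac{\delta'}\delta\{a(\delta')-a(\delta)\}.
$$

Sum this inequality along a geometric sequence decreasing to zero, and use Step 1. Letting the ratio of the sequence tend to one proves the claim. All dependence on $K$ has now disappeared.

*Step 3: choice of scale.* Put $c_0=1-e^{-1}$, and let $\delta$ be the largest number in $(0,h]$ with $c_0a(\delta)\le h/6$. Since $1-e^{-x}\ge c_0\min(x,1)$, condition (A.1) at $z=1/\delta$ gives

$$
c_0w(\delta)\le\log\frac1q+\frac{h/6-c_0a(\delta)}\delta\le\log\frac1q+\frac16 .
$$

The last inequality holds because either $c_0a(\delta)=h/6$ or $\delta=h$. It follows that $e^{2w(\delta)}\le1.7q^{-4}$.

Step 2 gives $s(\delta)\le(e+1)h/(6c_0)<0.99h$. By (A.5), the supremum defining $[g_\delta]_0$ may be restricted to $[0,h]$. Values of $g_\delta$ on that interval use only values of $f$ on the same interval, so

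$$
[g_\delta]_0\le e^{w(\delta)}\sup_{t\le h}\|f(t)\| .
$$

Since $\delta\le h$, (A.5) also gives

$$
\sup_{r\in\mathbb R}\sum_{k\in\mathbb Z}\|g_\delta(r+kh)\|\le\Big(1+\sum_{k\ge0}e^{-k}\Big)[g_\delta]_0\le2.6\,[g_\delta]_0 .
$$

The norm on the left is translation invariant. Passing to $f=\exp(\mathcal K_{\delta,\infty})g_\delta$ therefore multiplies it by at most $e^{w(\delta)}$. As $1.7\times2.6<5$, this proves (A.2).

Finally, $\Phi(t+h)-\Phi(t)$ is again a $\mathcal B$-linear combination of entries of $e^{t\mathbf A}$. Apply (A.2) to it, and write $\Phi(t)$ as $\Phi(r)$, with $0\le r<h$, plus a sum of such increments. This proves (A.3). ∎

*Proof of Theorem 3.1.* Take $\theta(r)=\operatorname{tr}e^{rQ}$ and $q=P(\sigma\le h/6)$. Then $Ee^{-z\sigma}\ge qe^{-zh/6}$, which by (2.2) is (A.1). Now use (A.2). ∎

### A.2. Proof of Theorem 3.2

It suffices to treat two stage models. The first inequality passes directly to $d_\infty$-limits, and the second does so by Fatou's lemma.

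Put $\varepsilon=d_L(P,P')$ and $\theta_1(r)=\operatorname{tr}e^{rQ}+\operatorname{tr}e^{rQ'}$. Each course time has Laplace transform at least $pe^{-zL/48}$. Thus (A.1) holds for both triples

$$
(\theta,h,q)=(\theta_1,\ L/4,\ p^2)\qquad\text{and}\qquad(2\theta_1,\ L/2,\ p^4).\tag{A.6}
$$

Let $J^0$ and $J^1$ be the images of $J$ under $y\mapsto(y,0)$ and $y\mapsto(y,y)$. Define matrices over $\mathcal B$ by $\mathbf Q_k=Q-J(\mathbb R)+J^k$, $k=0,1$. The $(i,j)$ entry of $e^{t\mathbf Q_k}$ is the law of $(Y(t),kY(t))$ on the event $U(t)=j$, starting from stage $i$. In particular, $|\operatorname{tr}e^{t\mathbf Q_k}|=\operatorname{tr}e^{tQ}$.

For $t\le u$ we have $F(t,u,\cdot)=F(t,t,\cdot)$. The Markov property gives

$$
F(u,u,\cdot)=\int_0^u\alpha e^{r\mathbf Q_1}\kappa\,dr,\qquad F(u+s,u,\cdot)-F(u,u,\cdot)=\int_0^s\alpha e^{r\mathbf Q_0}e^{u\mathbf Q_1}\kappa\,dr.\tag{A.7}
$$

Let $\Phi_1(u)$ and $\Phi_2(s,u)$ be the differences of these two expressions between the models. Then $\|\Phi_1(u)\|\le\varepsilon$ for $u\le L$, and $\|\Phi_2(s,u)\|\le2\varepsilon$ for $s+u\le L$. Apply Lemma A.1 three times, to block diagonal matrices formed from the two models.

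1. By (A.3) with the second triple in (A.6), $\|\Phi_1(u)\|\le11p^{-16}\varepsilon$ for all $u$.
2. For fixed $u\le L/2$, (A.3) in $s$ with the first triple gives $\|\Phi_2(s,u)\|\le22p^{-8}\varepsilon$ for all $s$.
3. For fixed $s$, (A.2) in $u$ with the second triple gives $\|\Phi_2(s,u)\|\le110p^{-24}\varepsilon$ for all $u$.

Adding the first and third bounds proves the assertion for $F$.

For $m$, put

$$
D=\int yJ(dy),\qquad\tilde Q=\begin{pmatrix}Q&D\\0&Q\end{pmatrix}.
$$

The upper right block of $e^{u\tilde Q}$ is $\int_0^ue^{vQ}De^{(u-v)Q}dv$, whose $(i,j)$ entry is $E_i\{Y(u)I(U(u)=j)\}$. Hence (A.7) holds for $m$, with this block in place of the semigroup of $\mathbf Q_1$ and with $Q$ in place of $\mathbf Q_0$. The matrix $e^{r\tilde Q}$ is bounded and has trace $2\operatorname{tr}e^{rQ}$, so the same three steps apply.

Finally, apply (A.2) to $S-S'$ with the first triple, and integrate over $r\in[0,L/4]$. This gives the second inequality. ∎

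### A.3. Proofs of Theorem 3.3 and Corollary 3.4

Since $P\in\mathcal M(p)$, the infimum of (3.1) is at most $Z_n+1/p$. Put $\Lambda=Z_n+1+1/p$. Then $1/p(\hat Q)\le\Lambda$ and $n^{1/2}d_L(\hat P,P)\le2\Lambda$. Both laws belong to $\mathcal M(1/\Lambda)$, so Theorem 3.2 gives (3.2).

To bound $Z_n$, consider first the indicators that define $F$ for $t\le L$. Let $P'$ be any law, possibly empirical, and write $\bar N=E'N$. Consider the mean under $P'$ of $I(T\le L)$ times the number of costs in $(T-u,T]$. As a function of $u$, it is nondecreasing and bounded by $\bar N$. The values of $u$ can therefore be divided into at most $1+\bar N/\epsilon^2$ groups, within each of which

$$
P'\{T\le L,\ V(u)\ne V(u')\}\le\epsilon^2 .
$$

For fixed $u$, the indicators form a VC class whose index is bounded by an absolute constant. The whole class thus has $L^2(P')$ covering number at radius $2\epsilon$ at most $(1+\bar N/\epsilon^2)(c/\epsilon)^c$.

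Next, $V(u)$ is a difference of two families that are monotone in $u$. The functions $V(u)I(T\le t)$, $t\le L$, therefore have uniformly polynomial covering numbers relative to the envelope $\bar Y$. Symmetrization, Dudley's entropy bound and Jensen's inequality now give (3.3).

Both classes are jointly measurable in a Euclidean parameter. Their covering bounds verify the random entropy condition of van der Vaart and Wellner (1996), Theorem 2.11.1, so they are Donsker. The conditional multiplier central limit theorem, their Theorem 2.9.6, gives $b_n=O_p(1)$ and the coverage statement of Corollary 3.4. The diameter bound follows from Theorem 3.2.

With earlier censoring, $\hat S(x)/R(x)$ converges to the bounded function $1/P(C\ge x)$ at rate $n^{-1/2}$, uniformly on $[0,L]$. Replacing the weights by their limits changes $F_n$ and $m_n$ by $O_p(n^{-1/2})$. The resulting averages are unbiased, and the covering argument applies to them. Hence $Z_n=O_p(1)$ again. ∎

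### A.4. Proof of Theorem 4.1

We use the Brownian representation of diffusions [Itô and McKean (1965), Chapter 5], and discretize the speed measure as in Stone (1963).

*Coupling.* In natural scale, take the interval to be $[0,1]$, with speed measure $\xi$ of total mass $|\xi|$. Let $\beta$ be reflecting Brownian motion on $[0,1]$, with jointly continuous occupation density $\ell(s,x)$. The diffusion is $\beta$ run on the clock $\Theta(s)=\int\ell(s,x)\xi(dx)$.

Let $\zeta$ be the first time that $\int\ell(s,x)\kappa(x)\xi(dx)$ exceeds an independent unit exponential variable. In the absorbing case, replace it by the first visit of $\beta$ to 1 if that is earlier. Then $T=\Theta(\zeta)$.

Take independent Poisson points $(x_i,r_i,y_i)$ with intensity $\xi(dx)\,dr\,J(x,dy)$, $r>0$. Put $s_i=\inf\{s:\ell(s,x_i)>r_i\}$. The cost $y_i$ is incurred at time $\Theta(s_i)$ if $s_i<\zeta$.

Now replace $\ell(s,x)$ throughout by $\ell(s,x^K)$, where $x^K=\min(\lfloor Kx\rfloor,K-1)/K$. This produces a killed birth and death chain with matrix $Q_K$ and lifetime $T_K$. Its cost rates are averages of the $J(x,\cdot)$. In the absorbing case, $\beta$ may reach 1 before it reaches the grid. That event has probability tending to zero, and conditioning on its complement gives a stage model $P^K$.

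*Course times.* Let $\xi_K$ be the image of $\xi$ on the grid. The chain is symmetric in $L^2(\xi_K)$, with Dirichlet form

$$
\mathcal E_K(g)=\frac12\int_0^1g'(x)^2dx+\int g(x^K)^2\kappa(x)\xi(dx).
$$

Here $g$ is interpolated linearly. It vanishes at 1 in the absorbing case, and is constant on the last cell otherwise. Failure is certain, so either $g(1)=0$ or $\int\kappa\,d\xi>0$. In both cases, $\sup g^2\le c_1\mathcal E_K(g)$ with $c_1$ independent of $K$.

The smallest eigenvalue of $-Q_K$ is therefore at least $1/(c_1|\xi|)$. Taking $g$ to be the mean lifetime as a function of the starting stage gives $\mathcal E_K(g)=\int g\,d\xi_K$, and hence $\sup g\le c_1|\xi|$. It follows that $T_K$ and the total absolute cost have second moments bounded uniformly in $K$.

For $j\ge1$, choose at most $2j$ points, including 0 and 1, such that each open gap has length at most $1/j$ and $\xi_K$-mass at most $|\xi|/j$. If $g$ vanishes at these points, then

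$$
\int g^2d\xi_K\le2|\xi|j^{-2}\mathcal E_K(g).
$$

By the min–max principle, the $(2j+1)$th eigenvalue is at least $j^2/(2|\xi|)$. Thus the $j$th eigenvalue is at least $c_2j^2$, with $c_2>0$ independent of $j$ and $K$.

The course time is consequently stochastically smaller than $\sum_{j\ge1}E_j/(c_2j^2)$, where the $E_j$ are independent unit exponentials. This convergent sum is at most $L/48$ with some probability $p>0$. Hence $p(Q_K)\ge p$ for all $K$.

*Convergence.* The discretized local times converge uniformly on bounded time intervals. Almost surely, neither the exponential variable nor any $r_i$ is a level at which the corresponding nondecreasing function is flat, and no $s_i$ equals $\zeta$. Only finitely many $r_i$ lie below $\sup_x\ell(\zeta+1,x)$. Almost surely, then, $T_K\to T$, the same costs are incurred for all large $K$, and their times converge.

From every starting point, $T$ has a continuous distribution [Itô and McKean (1965), Section 4.11]. By the Markov property, the finite mean measure of the lags $T-\Theta(s_i)$ of the incurred costs is also atomless. The probability that $T$ or one of these lags lies within $\epsilon$ of a given number therefore tends to zero with $\epsilon$, uniformly in that number.

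It follows that the probability that $(I(T\le t),Y(T),V(u))$ differs between the two constructions tends to zero uniformly in $t$ and $u$. With the second moment bound and the Cauchy–Schwarz inequality, this gives $d_\infty(P^K,P)\to0$. So $P\in\mathcal M(p)$. The moment conditions of Theorem 3.3 follow from the bound on the cost rates. ∎

### A.5. Proof of Theorem 4.2

Optional projection and the strong Markov property give

$$
m(t,u)=E\int_{[0,t]}I(s<T)\,P_{U(s)}\{T\le\min(u,t-s)\}\,dY(s).\tag{A.8}
$$

For a finite chain, this is (4.1) with $\Gamma_i(s)=E\int_{[0,s]}I(U(r)=i)\,dY(r)$.

For a diffusion, replace $P_x(T\le v)$ in (A.8) by $P_x(0<T_K\le v)$. The result has the form (4.1) with matrix $Q_K$. By Section A.4, these distribution functions converge uniformly in $v$ for each $x$. By dominated convergence, $m$ is a uniform limit of functions (4.1) with $p(Q)\ge p>0$.

Let $\Delta$ be the difference of two functions (4.1) with $p(Q),p(Q')\ge p$. Put $h=L/2$ and $\varepsilon=\sup_{t\le\tau_1,u\le L}|\Delta(t,u)|$. Fix $x\le\tau_1-h$. Whenever $x+v\le\tau_1$, each of the two functions satisfies

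$$
m(x+v,v+h)-m(x+v,v)=\Big\{\int_0^h\Gamma(x-r)e^{rQ}dr\Big\}e^{vQ}\kappa .
$$

The difference of the right sides is at most $2\varepsilon$ in absolute value for $v\le h$. By (A.2) with $q=p^2$, it is at most $10p^{-8}\varepsilon$ for every $v$. Taking $x=t-v$ gives

$$
|\Delta(t,v+h)-\Delta(t,v)|\le10p^{-8}\varepsilon\qquad(t\le\tau_1,\ v\ge h).
$$

The function $\Delta(t,u)$ is constant for $u\ge\tau_1$. Summing at most $\tau_1/h$ increments yields

$$
\sup_{t\le\tau_1,\ u\ge0}|\Delta(t,u)|\le(1+20p^{-8}\tau_1/L)\,\varepsilon,\tag{A.9}
$$

and this passes to uniform limits.

The risk set condition makes the product-limit weights uniformly consistent at rate $n^{-1/2}$ on $[0,\tau_1]$ [Tsai, Jewell and Wang (1987)]. As in Section A.3, it follows that $m_n-m=O_p(n^{-1/2})$, uniformly for $t\le\tau_1$ and $u\le L$. The penalized criterion then gives $1/p(\hat Q)=O_p(1)$, and $\hat m-m=O_p(n^{-1/2})$ on the same range. Inequality (A.9) completes the proof. ∎

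### A.6. Proofs of Propositions 5.1 and 5.2

For Proposition 5.1, use two successive stages. Choose their rates so that the two sojourns are at most $L/96$ with probabilities $2p$ and $1/2$, respectively. Then $p(Q)\ge p$. Let the transition carry a unit cost with probability $\varphi$, so that $EY(T)=\varphi$.

The transition is observed with probability at most $192p$. For $\varphi=1/2\pm\eta$ with $\eta\le1/4$, the Kullback–Leibler divergence between the two samples is at most a constant times $np\eta^2$. Le Cam's two-point bound gives the first assertion.

For the second assertion, replace the first stage by an Erlang sequence concentrated at a point strictly between $L$ and the new threshold, and make the last stage fast. For any fixed $n$, the samples under $\varphi=0$ and $\varphi=1$ become arbitrarily close in total variation as the number of Erlang stages increases. ∎

For Proposition 5.2, the spectral theorem shows that $T$ is a mixture of exponentials under $\pi$, with positive weight on $\lambda_1$. Its density is therefore bounded away from zero on $(0,L]$, and $S(L)>0$.

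Choose a continuous function $g$ with compact support in $(L,\infty)$ such that $\int g=0$ and $\int_t^\infty g=2M+1$. By Müntz's theorem, the functions $x^{\lambda_j-\lambda_1}$, $j\ge1$, span a dense subspace of $C[0,1]$. Substituting $x=e^{-s}$ gives, for any $\epsilon>0$, a finite sum

$$
v(s)=\sum_jb_j\lambda_je^{-\lambda_js}\qquad\text{with}\qquad|v(s)-g(s)|\le\epsilon e^{-\lambda_1s}.
$$

Adjusting $b_1$ makes $\sum_jb_j=0$ and at most doubles this error.

For large $n$, the function $1+n^{-1/2}\sum_jb_j\phi_j$ is an admissible initial density. Relative to $\pi$, it changes $S(s)$ by $n^{-1/2}\int_s^\infty v$. Since $g$ vanishes on $[0,L]$, the chi-square divergence between single censored observations is $O(\epsilon^2/n)$. For small $\epsilon$, the two samples are within $1/2$ in total variation, while their values of $S(t)$ differ by more than $2Mn^{-1/2}$. The two-point bound proves the claim. ∎
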